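\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\Ki{\mathcal{K}_{\infty}}
\newcommand\Gammu{\Gamma_{\mu}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Convergence Proof for the Simplicial Computation of Decay Points under a Small Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decay points of a gain operator are the starting data for the construction of
local ISS Lyapunov functions for networks. Geiselhart and Wirth showed that a
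simplicial fixed point algorithm finds such a point if the gain matrix is
irreducible, the small gain condition holds, and the starting point and mesh
size obey explicit bounds. We give a short, self-contained proof of their
theorem under the same hypotheses. Each run of the algorithm is finite, and
the output is a decay point once the mesh is fine enough. A single averaging
identity shows that every complete simplex lies in a fixed ball and that none
lies in a coordinate face of the orthant. This replaces the three exclusion
results of the original proof.
\end{abstract}

\begingroup
\small \textbf{Keywords:} decay point, small gain condition, simplicial
algorithm, lexicographic pivoting, irreducible gain matrix
\endgroup

\medskip

Small gain theorems derive the input-to-state stability (ISS) \cite{Son89} of
a network from that of its components. The couplings enter through a gain
matrix $\Gamma$ and a monotone operator $\Gammu$ on $\R^N_+$, see
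\cite{DRW07,DRW10}, and \cite{Kawan} for a recent account that includes
infinite networks. A \emph{decay point} is a point $s$ with $\Gammu(s)\ll s$.
For irreducible $\Gamma$, a decay point whose iterates under $\Gammu$ tend to
zero yields a local ISS Lyapunov function for the network \cite{DR10,GW}.

Under the small gain condition such points exist by a topological argument
\cite{DRW07}. R\"uffer and Wirth \cite{RW} computed them with an algorithm of
Eaves \cite{Eaves}. Geiselhart and Wirth \cite{GW} then introduced a map
$\phi$ whose fixed points are decay points, and applied Merrill's simplicial
fixed point algorithm (SFP-algorithm) \cite{Mer,Yang} to it. Their main result
\cite[Theorem 3.15]{GW} is the convergence of this method for irreducible
$\Gamma$, under the small gain condition and an explicit mesh bound.

The difficulty is that $\phi$ is defined only on the orthant and does not map
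the orthant into itself, so the algorithm might run out of the domain. The
proof in \cite{GW}, the only one we know of, divides the orthant into five
regions. It excludes complete simplices far from the origin (Proposition
3.12), on the coordinate faces (Theorem 3.13, in three cases), and in a thin
shell (Theorem 3.14), and concludes that the path is enclosed. All three
exclusions use that the vertices of a simplex form an increasing chain.

We look instead at one point $x$ attached to a complete simplex. It is an
average of the vertices, and also the same average of the homotopy values at
the vertices. If a vertex were far out, all these values would lie below the
starting point $c$, and so would $x$, which is impossible. Hence no vertex is
far out, and all the values are nonnegative. Positivity of the components of
$x$ then spreads along the graph of $\Gamma$, as it does for a
Perron--Frobenius eigenvector. No regions, ordering of vertices or enclosure
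argument are needed.

Several ingredients are taken from \cite{GW}. The averaging identity occurs
there in the proofs of Proposition 3.6 and Theorem 3.13, the estimate
\eqref{eq:gsmall} below comes from Theorem 3.14, and the fact that fixed points
of $\phi$ are decay points is Proposition 3.11. Lexicographic pivoting
\cite{DOW} and the path following argument \cite{LH,Eaves,Mer} are classical.
We prove all of these where they are used. Our contribution is the proof of
Proposition~\ref{prop:key}, which replaces the three exclusion results.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:alg} describes the
algorithm, proves the theorem and records two variants. The example in
Section~\ref{sec:exa} clarifies in which sense the algorithm converges.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and conventions}

For vectors, $v\le w$ means $v_i\le w_i$ for all $i$, and $v\ll w$ means
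$v_i<w_i$ for all $i$. The norm is Euclidean, $e_i$ is the $i$th unit vector,
and $e=(1,\dots,1)^\top\in\R^N$. For row vectors we write $a\succ b$ if
$a\neq b$ and the first nonzero entry of $a-b$ is positive. This is a total
order, preserved by addition and by multiplication with positive numbers.

\subsection{Gain matrices and gain operators}

Let $\Ki$ be the set of increasing homeomorphisms of $\R_+$. A \emph{gain
matrix} is a matrix $\Gamma=(\gamma_{im})\in(\Ki\cup\{0\})^{N\times N}$. Let
$\mu_1,\dots,\mu_N:\R^N_+\to\R_+$ be monotone aggregation functions
\cite{DRW10}. That is, each $\mu_i$ is continuous, vanishes exactly at $0$,
tends to infinity with $\|s\|$, and satisfies $\mu_i(s)<\mu_i(s')$ for
$s\ll s'$. The \emph{gain operator} is
\[
\Gammu(v)_i=\mu_i\big(\gamma_{i1}(v_1),\dots,\gamma_{iN}(v_N)\big),
\qquad v\in\R^N_+ .
\]
It is continuous and monotone, $\Gammu(0)=0$, and
\begin{equation}\label{eq:sign}
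\gamma_{im}\neq0 \ \text{ and }\ v_m>0\quad\Longrightarrow\quad \Gammu(v)_i>0 .
\end{equation}
The set of decay points $\Omega=\{s\in\R^N_+:\Gammu(s)\ll s\}$ is relatively
open in $\R^N_+$. The \emph{small gain condition} is
\begin{equation}\label{eq:sgc}
\Gammu(s)\not\ge s\qquad\text{for all } s\in\R^N_+\setminus\{0\}.
\end{equation}
The matrix $\Gamma$ is \emph{irreducible} if for every nonempty proper subset
$S$ of $\{1,\dots,N\}$ there are $m\in S$ and $i\notin S$ with
$\gamma_{im}\ne0$.

\section{The homotopy algorithm and its convergence}\label{sec:alg}

\subsection{The triangulation}

For $\delta>0$ we use the standard triangulation $\tilde K_1(\delta)$ of
$C=\R^N_+\times[0,1]$, see \cite[Theorem 1.4.8]{Yang}. Its $(N+1)$-simplices
will be called \emph{cells}. The vertices of a cell are obtained by starting
at a point of $\delta\Z^N_+\times\{0\}$ and adding
$\delta e_1,\dots,\delta e_N,e_{N+1}$ one at a time, in any order. The
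$N$-dimensional faces of cells are called \emph{facets}.

A bounded set meets only finitely many cells. A facet belongs to one cell if
it lies in the boundary of $C$, and to two cells otherwise. In the first case
it lies in the \emph{bottom} $\{t=0\}$, in the \emph{top} $\{t=1\}$, or in a
\emph{side} $\{v_i=0\}$. Every vertex $(v,t)$ has $t\in\{0,1\}$, and any two
points $(v,t)$, $(v',t')$ of one cell satisfy
\[
\|v-v'\|\le d:=\delta\sqrt N .
\]

\subsection{The SFP-algorithm}

Fix $\kappa_0>0$ and $\kappa_\Gamma>\kappa_h>0$, and put
$R=\kappa_\Gamma+\kappa_0$. The map of \cite{GW} can be written as
\[
\phi(v)=g(\|v\|)\,\Gammu(v)+h(\|v\|)\,e,\qquad
g(r)=\min\Big\{1,\frac{R-r}{r+\kappa_0}\Big\},\quad
h(r)=\max\{0,\kappa_h-2r\}.
\]
The function $g$ is nonincreasing, equals $1$ on $[0,\kappa_\Gamma/2]$, and is
positive exactly on $[0,R)$. Given a starting point $c$, the homotopy and the
labels are
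\[
\vartheta(v,t)=(1-t)c+t\phi(v),\qquad l(v,t)=\vartheta(v,t)-v .
\]
The following are the conditions imposed on $c$ and $\delta$ in
\cite[Sections 3.3 and 3.4]{GW}.

\begin{assumption}\label{as}
The point $(c,0)$ lies in the relative interior of a bottom facet $\tau^0$, so
that $c\gg0$, and $\|c\|<\kappa_\Gamma/2$. For some integer $k\ge1$,
\[
\frac{\Gammu(Re)}{2k-1}\le c\qquad\text{and}\qquad
d<\min\Big\{\frac{\kappa_\Gamma-\kappa_h}{2},\
\frac{\kappa_\Gamma+2\kappa_0}{2k}\Big\}.
\]
\end{assumption}

\begin{definition}
A facet $\tau$ with vertices $y^j=(v^j,t_j)$, $j=1,\dots,N+1$, is
\emph{complete} if
\[
L(\tau)=\begin{pmatrix}1&\cdots&1\\ l(y^1)&\cdots&l(y^{N+1})\end{pmatrix}
\]
is invertible and every row $W_j$ of $W=L(\tau)^{-1}$ satisfies $W_j\succ0$.
\end{definition}

For a complete facet, the first column $\lambda$ of $W$ is nonnegative and
satisfies $\sum_j\lambda_j=1$ and $\sum_j\lambda_jl(y^j)=0$. This gives the
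averaging identity
\begin{equation}\label{eq:avg}
\boxed{\ x(\tau):=\sum_j\lambda_jv^j=\sum_j\lambda_j\vartheta(y^j).\ }
\end{equation}

One run of the algorithm proceeds as follows.
\begin{description}
\item[Step (0)] Let $\tau=\tau^0$, and let $\eta=\eta^0$ be the cell
containing $\tau^0$.
\item[Step (1)] Let $y^+$ be the vertex of $\eta$ outside $\tau$, and put
$W=L(\tau)^{-1}$ and $p=W\binom{1}{l(y^+)}$. Among the indices $j$ with
$p_j>0$ take the one for which $W_j/p_j$ is lexicographically smallest. In
$\tau$, replace $y^j$ by $y^+$.
\item[Step (2)] If $\tau$ lies in the top, output $x(\tau)$. Otherwise replace
$\eta$ by the other cell containing $\tau$ and return to Step (1).
\end{description}
As in \cite[Section 3.5]{GW}, the algorithm stops if the output is a decay
point, and otherwise makes a new run on a finer mesh. That these steps can
always be carried out is part of what we prove. We begin with the classical
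pivoting lemma.

\begin{lemma}\label{lem:pivot}
If a cell $\eta$ has a complete facet $\tau$, then it has exactly one other
complete facet, and Step (1) selects it.
\end{lemma}

\begin{proof}
Replacing $y^j$ by $y^+$ multiplies $L(\tau)$ from the right by the identity
matrix with column $j$ replaced by $p$. The product is invertible if and only
if $p_j\ne0$, and then its inverse has the rows
\[
W_j/p_j\qquad\text{and}\qquad W_i-p_iW_j/p_j\quad(i\ne j).
\]
These are all $\succ0$ if and only if $p_j>0$ and $W_i/p_i\succ W_j/p_j$ for
all $i\neq j$ with $p_i>0$. Exactly one $j$ has this property, because
$\sum_ip_i=1$ and no two rows of $W$ are proportional.
\end{proof}

\subsection{Convergence to a decay point}

The next proposition locates all complete facets, whether or not the algorithm
visits them.

\begin{proposition}\label{prop:key}
Let $\Gamma$ be irreducible and let Assumption~\ref{as} hold. Then every
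complete facet $\tau$ satisfies $\|v^j\|<R$ for all $j$, and $x(\tau)\gg0$.
\end{proposition}

\begin{proof}
Write $x=x(\tau)$, and suppose that some $v^j$ has norm at least $R$. Then $x$
and all the $v^j$ have norm at least $R-d>\kappa_\Gamma/2$. Thus, for all $j$,
we have $h(\|v^j\|)=0$ and
\begin{equation}\label{eq:gsmall}
g(\|v^j\|)\le\frac{d}{\kappa_\Gamma+2\kappa_0-d}<\frac1{2k-1}.
\end{equation}
If $\|v^j\|\ge R$, then $\phi(v^j)\le0$. Otherwise $v^j\le Re$, and
$\phi(v^j)\le\Gammu(Re)/(2k-1)\le c$. So $\vartheta(y^j)\le c$ for all $j$,
and \eqref{eq:avg} gives $0\le x\le c$. This contradicts
$\|x\|>\kappa_\Gamma/2>\|c\|$.

Hence $\|v^j\|<R$ and $g(\|v^j\|)>0$ for all $j$, and all terms in
\eqref{eq:avg} are nonnegative. We have $x\ne0$, since otherwise any $j$ with
$\lambda_j>0$ would have $v^j=0$ and $\vartheta(y^j)=0$, whereas
$\vartheta(0,0)=c$ and $\vartheta(0,1)=\kappa_he$. Now let $x_m>0$ and
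$\gamma_{im}\ne0$, and choose $j$ with $\lambda_jv^j_m>0$. Then
$\phi(v^j)_i>0$ by \eqref{eq:sign}. As also $c_i>0$, we get
$x_i\ge\lambda_j\vartheta(y^j)_i>0$. Irreducibility, applied to
$S=\{m:x_m>0\}$, yields $x\gg0$.
\end{proof}

We can now prove the theorem of Geiselhart and Wirth.

\begin{theorem}[{\cite[Theorem 3.15]{GW}}]\label{thm:main}
Let $\Gamma$ be irreducible and let $\Gammu$ satisfy the small gain condition
\eqref{eq:sgc}.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as}, the path starting with $\eta^0$ is
simple and finite, stays in $C$, and ends with a complete facet in the top.
\item[(ii)] Let $x^n$ be the outputs for pairs $(c^n,\delta_n)$ that satisfy
Assumption~\ref{as}, with $\delta_n\to0$. Then $(x^n)$ is bounded, each of its
cluster points is a fixed point of $\phi$ in $\Omega$, and $x^n\in\Omega$ for
all large $n$. In particular, the SFP-algorithm stops at a decay point after
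finitely many runs.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The labels $c-v^j$ of $\tau^0$ are affinely independent, so $L(\tau^0)$ is
invertible. The first column of its inverse consists of the barycentric
coordinates of $(c,0)$, which are positive. Thus $\tau^0$ is complete. It is
the only complete bottom facet, since by \eqref{eq:avg} any such facet
contains $(c,0)$.

Form a graph on the complete facets by joining two of them if they lie in a
common cell. It is finite by Proposition~\ref{prop:key}. By
Lemma~\ref{lem:pivot}, facets in the boundary of $C$ have degree one and all
others have degree two. So the component of $\tau^0$ is a simple path that ends
at another boundary facet $\tau^*$, and the algorithm follows this path. The
facet $\tau^*$ is not in the bottom, and it is not in a side because
$x(\tau^*)\gg0$. Hence it is in the top.

(ii) Proposition~\ref{prop:key} gives $\|x^n\|<R$. Let $x^n\to s$ along a
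subsequence. By \eqref{eq:avg}, $x^n$ is a convex combination of values of
$\phi$ at points within distance $\delta_n\sqrt N$ of $x^n$. So $s=\phi(s)$ by
continuity. If $h(\|s\|)=0$, then $s\neq0$ and
$s=g(\|s\|)\Gammu(s)\le\Gammu(s)$, contrary to \eqref{eq:sgc}. Therefore
$\|s\|<\kappa_h/2$ and
\[
s=\Gammu(s)+h(\|s\|)e\gg\Gammu(s).
\]
Since $(x^n)$ is bounded and all its cluster points lie in the relatively open
set $\Omega$, only finitely many $x^n$ lie outside $\Omega$.
\end{proof}

\subsection{Variants of the algorithm}

The proof is complete at this point. The two remarks below extend it.

\begin{remark}[Starting points on lower-dimensional faces]
For $N\ge2$ the default starting point of \cite[Section 3.5]{GW}, a multiple of
$e$, is not in the relative interior of any facet. We used that requirement
only to obtain $c\gg0$ and a unique complete bottom facet. The second property
follows from the first, by the usual perturbation reading of the lexicographic
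order. For a bottom facet $\tau$, the vector
$L(\tau)^{-1}(1,\varepsilon,\dots,\varepsilon^N)^\top$ lists the barycentric
coordinates of $(c_\varepsilon,0)$, where
$c_\varepsilon=c-(\varepsilon,\dots,\varepsilon^N)^\top$. So $\tau$ is complete
if and only if its relative interior contains $(c_\varepsilon,0)$ for all small
$\varepsilon>0$. The curve $c_\varepsilon$ meets each hyperplane only finitely
often, so for $c\gg0$ exactly one bottom facet qualifies. With this facet as
$\tau^0$, Theorem~\ref{thm:main} holds for all $c\gg0$ that satisfy the
inequalities in Assumption~\ref{as}.
\end{remark}

\begin{remark}[Reducible gain matrices]
Suppose the labels $l$ are replaced by $-l$. This leaves $p$ and the first
column of $W$ unchanged, so it affects only how ties are broken in Step (1).
For this modified algorithm Theorem~\ref{thm:main} holds without
irreducibility. Indeed, Lemma~\ref{lem:pivot}, the identity \eqref{eq:avg} and
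the first paragraph of the proof of Proposition~\ref{prop:key} remain valid.
Hence $\vartheta(y^j)\ge0$ at all vertices of a complete facet $\tau$. If
$\tau$ lay in the side $\{v_i=0\}$, row $i+1$ of $L(\tau)W=I$ would read
\[
e_{i+1}^\top=-\sum_j\vartheta(y^j)_i\,W_j .
\]
The left side is $\succ0$ and the right side is not. Excluding the sides was
the only use of $x(\tau)\gg0$, and thus of irreducibility.
\end{remark}

\section{An example}\label{sec:exa}

Part (ii) of Theorem~\ref{thm:main} expresses convergence through cluster
points and finite termination. If the stopping test is ignored, the whole
sequence of outputs need not converge for general $\delta_n\to0$.

Let $N=1$ and $\Gammu=\gamma$, where $\gamma$ interpolates $(0,0)$, $(9,3)$,
$(10,8)$ linearly and $\gamma(v)=v-2$ for $v\ge10$. Then $\gamma\in\Ki$, and
\eqref{eq:sgc} holds. Take $\kappa_0=1$, $\kappa_h=24$, $\kappa_\Gamma=25$,
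$c=\sqrt2$ and $\delta_n=2/n$ for $n\ge5$. Assumption~\ref{as} holds with
$k=9$. The top label $\phi(v)-v$ interpolates the values $24,0,2,-2$ at
$v=0,9,10,12$ linearly, and it is negative for $v>12$. The facets are edges,
and an edge is complete exactly when one of its labels is positive and the
other is not.

For odd $n$, the point $9$ is not on the grid. The only complete top edge then
contains $11$ and lies over $[10,12]$, so $x^n=11$. For even $n$, the edge
$\{9\}\times[0,1]$ belongs to the triangulation. It has the labels $c-9$ and
$0$, so the path cannot cross it. The only complete top edge to its left lies
over $[9-\delta_n,9]$, and $x^n=9$. Thus the outputs alternate between the
decay points $9$ and $11$.

\section{Conclusions}

The convergence theorem of \cite{GW} follows from the pivoting lemma and the
identity \eqref{eq:avg}, with each hypothesis playing one role. The mesh bound
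keeps complete facets in the ball where $\phi$ is nonnegative, irreducibility
keeps them out of the sides, and the small gain condition makes the limit
points decay points. Like the original argument, this one gives no explicit
bound on the number of refinements.

\end{document}
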